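# Dispensing with paramonotonicity in the extended Auxiliary Problem Principle: convergence theorems and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Extended Proximal Auxiliary Problem Principle* (EPAPP) is an interior method for variational inequalities governed by $\mathcal F+\mathcal Q$, with $\mathcal F$ continuous and $\mathcal Q$ maximal monotone. We prove that, for solvable problems, its iterates converge to a solution without paramonotonicity, uniqueness or nondegeneracy.

The operator $\mathcal Q$ may be multi-valued, but has to be locally bounded up to a polyhedral normal cone. Nonlinear constraints are admitted if they produce no line segments in the boundary. The kernel may be any strongly convex, zone-coercive, locally Hölder continuous Bregman-like function, or any function of Kaplan–Tichatschke type. Summable errors and enlargements are allowed.

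The regularization parameters must be bounded and large enough, and $\mathcal F$ and the auxiliary operators must satisfy a three-point inequality. This inequality follows from the Dunn property but does not need it. For monotone $\mathcal F$ it holds for Newton's auxiliary operator if the Jacobian is locally Lipschitz, and for the skew part of the Jacobian alone if $\mathcal F$ is real analytic. With a quadratic kernel and exact steps, the skew part gives convergence for every monotone $\mathcal F$ with Lipschitz Jacobian.

Two examples show that convergence can fail if the Dunn property is required at solutions only, or if boundary segments are admitted.

**Key words:** variational inequalities, auxiliary problem principle, Bregman-like functions, paramonotonicity, Dunn property, competitive gradient descent

**AMS Subject Classifications:** 47H05, 47J20, 65K15, 90C25, 90C33

## 1 Introduction

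In the *Auxiliary Problem Principle* of Cohen [8], a variational inequality is replaced by a sequence of simpler ones in which a part of the operator is frozen. Renaud and Cohen [18] admitted nonsymmetric auxiliary operators. In the absence of strong monotonicity, the frozen part is usually assumed to be co-coercive, that is, to have the Dunn property.

Proximal methods with Bregman distances keep their iterates in the interior of the feasible set. Their classical convergence theory [4, 5, 22] rests on paramonotonicity, which already fails for matrix games and for the optimality systems of linear programs. Logarithmic-quadratic methods [1] avoid this hypothesis for linear constraints. Burachik and Dutta [3] avoid it in a family of relative-error methods that covers double regularizations and the entropy.

Kaplan and Tichatschke [13] joined both ideas in the EPAPP. They treat nonlinear constraints by Bregman-like functions [12]. Such a relaxation is unavoidable, since a compact set carrying a zone-coercive Bregman function is a polytope (Pauwels [17]). Langenberg [14] set out to remove paramonotonicity from this theory. Under a weakened Dunn property he did so if $\mathcal Q$ is a subdifferential, if $\mathcal F+\mathcal Q$ is itself co-coercive at the solutions, or if the auxiliary operators satisfy an additional injectivity condition. A general monotone $\mathcal Q$ remained out of reach.

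Recent convergence results concern interior solutions (Laude [15]) and minimization problems with a Łojasiewicz-type property (Chen, Fan and So [6]). Closest to the present work is the theorem of Orabona [16], by which optimistic multiplicative weights converge for smooth convex-concave problems on simplices. He uses a cluster point as the reference point of the Bregman estimate and bounds the resulting defect by the coordinates whose multipliers have the wrong sign. We start from this idea. For a multi-valued operator, however, there is no single sign pattern, and a general kernel provides no coordinatewise recursion. We therefore work with all faces at the cluster point at once, and we let the reference element of $\mathcal Q$ change from step to step.

Section 2 describes the problem and the admissible kernels. Section 3 proves the convergence theorem (Theorem 1), verifies its hypothesis for auxiliary operators without the Dunn property, and treats the quadratic kernel (Theorem 2). Section 4 gives the two examples of divergence, and Section 5 discusses the scope of the results.

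## 2 The Problem & admissible kernels

We consider

$$VI(K,\mathcal F,\mathcal Q)\qquad \text{find } x^*\in K,\ q^*\in\mathcal Q(x^*):\quad \langle \mathcal F(x^*)+q^*,\,x-x^*\rangle\ge0\quad\forall x\in K. \tag{1}$$

Closed balls are denoted by $\mathbb B(z,r)$. The Bregman distance of a kernel $h$ is
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

**Assumption A**

(A.1) $K\subset\mathbb R^n$ is closed and convex, $\mathcal F:K\to\mathbb R^n$ is continuous, and (1) has a solution. One solution $x^*$, with its $q^*$, is fixed from now on.

(A.2) $\mathcal Q$ is maximal monotone. There is a polyhedron $P\supset\operatorname{dom}\mathcal Q$ meeting $\operatorname{int}K$ such that $\operatorname{dist}(0,\mathcal Q(x))$ is bounded on bounded subsets of $P\cap\operatorname{int}K$.

(A.3) $h:K\to\mathbb R$ is continuous and convex, is $C^1$ on $\operatorname{int}K$, and has no subgradient at boundary points. For some $\kappa>0$,
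$$D_h(x,y)\ge\kappa\|x-y\|^2\qquad(x\in P\cap K,\ y\in P\cap\operatorname{int}K).$$

Every maximal monotone operator with full domain satisfies (A.2), and so does its sum with the normal cone of a polyhedron meeting $\operatorname{int}K$. The same holds for $\mathcal G+N_K$, with $\mathcal G$ continuous and monotone on $K$.

**Definition 1.** *A point $z\in K$ is called accessible if $D_h(x^*,y^j)$ is bounded for some sequence $y^j\to z$ in $\operatorname{int}K$. It is called regular if the following holds.*

(R.1) *Near $z$, the set $K$ coincides with a polyhedron.*

(R.2) *For each $v\in\mathbb R^n$ there are a neighbourhood $V$ of $z$ and a nonincreasing integrable function $\psi:(0,1]\to[0,\infty)$ such that*
$$\langle\nabla h(x),v\rangle\le\psi(t)\qquad\text{whenever } x\in V\cap\operatorname{int}K,\ t\in(0,1],\ x+tv\in K.$$

Our last requirement on the geometry is:

(A.4) Every accessible point other than $x^*$ is regular.

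Let us relate this to the setting of [13, 14]. There
$$K=\{x:\ g_i(x)\le0,\ i\in I_1\cup I_2\},\qquad M=\{x\in K:\ g_i(x)=0\text{ for some }i\in I_2\}. \tag{2}$$
The finitely many $g_i$ are affine for $i\in I_1$ and convex and $C^1$ for $i\in I_2$, and Slater's condition holds.

Of a *zone-coercive Bregman-like function* we use three properties. It is continuous and strictly convex on $K$. It satisfies $\nabla h(\operatorname{int}K)=\mathbb R^n$. Finally, every sequence $y^j\to z$ in $\operatorname{int}K$ satisfies
$$D_h(z,y^j)\to0\qquad\text{or}\qquad D_h(z',y^j)\to\infty\ \text{ for all } z'\in K\setminus\{z\}. \tag{3}$$

The kernels constructed by Kaplan and Tichatschke are
$$h(x)=\sum_i\phi(g_i(x))+\kappa\|x\|^2. \tag{4}$$
Here $\phi$ is continuous, convex and increasing on $(-\infty,0]$, is $C^1$ on $(-\infty,0)$, and $\phi'(t)\to\infty$ as $t\uparrow0$. They satisfy (A.3), because at a boundary point the derivative towards a Slater point is $-\infty$.

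**Lemma 1.** *Assumption (A.4) holds in each of the following situations.*

1. *$K$ is a polyhedron and $h$ is Hölder continuous on bounded sets.*
2. *$K$ is given by (2), $M$ contains no line segment, and $h$ is a zone-coercive Bregman-like function which is Hölder continuous on bounded sets.*
3. *$K$ is given by (2), no line segment in $M$ contains $x^*$, and $h$ is given by (4).*

*Proof.* If $h$ is Hölder continuous with exponent $\alpha>0$, then
$$\langle\nabla h(x),v\rangle\le\frac{h(x+tv)-h(x)}t\le Ct^{\alpha-1}.$$
This gives (R.2) in the first two situations and settles the first one.

Consider the second situation. We have to prove (R.1) at an accessible point $z\ne x^*$, and we may assume $n\ge2$. Interlace any sequence in $\operatorname{int}K$ tending to $z$ with one along which $D_h(x^*,\cdot)$ is bounded. Then (3) shows that $D_h(z,y)\to0$ as $y\to z$. So $D_h(z,\cdot)\le1$ on $\operatorname{int}K\cap\mathbb B(z,r)$ for some $r>0$.

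We now argue as in [17]. Suppose that a ray from $z$ through an interior point leaves $K$ at a point $b\in\mathbb B(z,r)$. By strict convexity and zone-coercivity, $h$ has no subgradient at $b$. Its slope along the ray therefore tends to $+\infty$ at $b$ ([19], Theorem 23.3), and so does $D_h(z,\cdot)$. This is impossible.

Since $K$ is the closure of its interior, every ray from $z$ through another point of $K$ thus stays in $K$ up to distance $r$. Hence the open ball $O$ of radius $r$ about $z$ contains no extreme point of $K$, except possibly $z$. All points of $M$ are extreme, because $M$ contains no segment. So $M\cap O\subset\{z\}$.

Let $K_1$ be the polyhedron defined by the affine constraints. The set $(O\cap\operatorname{int}K_1)\setminus\{z\}$ is connected, meets $K$, and contains no boundary point of $K$. It therefore lies in $K$, and $K\cap O=K_1\cap O$.

In the third situation, let $y^j\to z\neq x^*$ with $D_h(x^*,y^j)$ bounded. Each summand in (4) has a nonnegative Bregman distance. Therefore
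$$\phi'(g_i(y^j))\,\langle\nabla g_i(y^j),x^*-y^j\rangle$$
is bounded for every $i$. If $g_i(z)=0$, then $\langle\nabla g_i(z),x^*-z\rangle=0$, and by convexity $g_i$ vanishes on $[z,x^*]$. So only affine constraints are active at $z$, which gives (R.1).

For the active constraints put $c_i=\langle\nabla g_i,v\rangle$. If $x+tv\in K$, then $g_i(x)\le-c_it$. Thus (R.2) holds with $\psi(t)=C+\sum_{c_i>0}c_i\phi'(-c_it)$, which is integrable because $\phi(0)$ is finite. □

## 3 Convergence of the EPAPP-method

Recall that $q$ belongs to the enlargement $\mathcal Q_\varepsilon(x)$ if $\langle q-q',x-x'\rangle\ge-\varepsilon$ for all $x'$ and all $q'\in\mathcal Q(x')$. Given auxiliary operators $\mathcal L_y:K\to\mathbb R^n$, we write $\mathcal L_k=\mathcal L_{x^k}$.

**Algorithm 1: EPAPP**

1. Choose $x^1\in P\cap\operatorname{int}K$ and put $k=1$.
2. Choose $\chi_k>0$ and $\delta_k,\varepsilon_k\ge0$.
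3. Find $x^{k+1}\in P\cap\operatorname{int}K$ and $q^{k+1}\in\mathcal Q_{\varepsilon_k}(x^{k+1})$ with
$$\big\|\mathcal F(x^k)+q^{k+1}+\mathcal L_k(x^{k+1})-\mathcal L_k(x^k)+\chi_k\big(\nabla h(x^{k+1})-\nabla h(x^k)\big)\big\|\le\delta_k. \tag{5}$$
4. Increase $k$ by one and return to step 2.

Let $K_z$ be the smallest face of $K$ containing $z$. We denote by $Z$ the set consisting of $x^*$ and of all accessible points $z$ that admit some $q\in\mathcal Q(z)$ with
$$\langle\mathcal F(z)+q,\,x-z\rangle\ge0\qquad\forall x\in P\cap K_z .$$
Such a point solves the problem on its own face but need not solve (1); compare the spurious stationary points of [7].

**Assumption A (continuation)**

(A.5) Each $\mathcal L_y$ is continuous and monotone. Moreover $\mathcal L_y(x)-\mathcal L_y(y)\to0$ as $x-y\to0$, uniformly for $y$ in bounded sets.

(A.6) $\sum_k(\delta_k+\varepsilon_k)<\infty$ and $0<\underline\chi\le\chi_k\le\overline\chi<\infty$.

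(A.7) There is $\beta\in[0,\kappa\underline\chi)$ such that
$$\langle\mathcal F(y)+\mathcal L_y(x)-\mathcal L_y(y)-\mathcal F(z),\ x-z\rangle\ge-\beta\|x-y\|^2 \tag{6}$$
for all $x\in K$, $y\in K\cap\mathbb B(x^*,\varrho)$ and $z\in Z\cap\mathbb B(x^*,\varrho)$, where
$$\varrho=\kappa^{-1/2}\Big(D_h(x^*,x^1)+\sum_k\frac{\varepsilon_k}{\chi_k}\Big)^{1/2}+\frac1\kappa\sum_k\frac{\delta_k}{\chi_k}.$$

Proposition 1 below verifies (6) without any knowledge of $Z$.

**Remark 1.** The method is well defined. Extend $h$ by $+\infty$ outside $K$. Since $\operatorname{dom}\mathcal Q$ meets $\operatorname{int}K$, the operator $\mathcal Q+(\mathcal L_k+N_K)+\chi_k\partial h$ is maximal monotone [20]. It is strongly monotone, hence surjective, and its domain lies in $P\cap\operatorname{int}K$. ◇

Up to Theorem 1 we assume (A.1)–(A.7). The first step is standard.

**Lemma 2.** *The iterates stay in $\mathbb B(x^*,\varrho)$, the distances $D_h(x^*,x^k)$ are bounded, and $x^{k+1}-x^k\to0$. These assertions use (6) only for $z=x^*$ and do not use (A.4). Moreover, for $z\in Z\cap\mathbb B(x^*,\varrho)$ and every $q\in\mathcal Q(z)$,*
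$$\begin{aligned}&D_h(z,x^{k+1})+(\kappa-\beta/\underline\chi)\|x^{k+1}-x^k\|^2\\&\quad\le D_h(z,x^k)+\frac1{\chi_k}\Big(\varepsilon_k+\delta_k\|x^{k+1}-z\|-\langle\mathcal F(z)+q,\,x^{k+1}-z\rangle\Big).\end{aligned} \tag{7}$$

*Proof.* We have the identity
$$D_h(z,x^{k+1})-D_h(z,x^k)+D_h(x^{k+1},x^k)=\langle\nabla h(x^{k+1})-\nabla h(x^k),\,x^{k+1}-z\rangle .$$
If $x^k\in\mathbb B(x^*,\varrho)$, then (5), (6) and $\langle q^{k+1}-q,x^{k+1}-z\rangle\ge-\varepsilon_k$ turn it into (7).

Suppose that $x^1,\dots,x^k$ lie in this ball, and let $r=\max_{j\le k+1}\|x^j-x^*\|$. Summing (7) for $(z,q)=(x^*,q^*)$ gives
$$\kappa r^2\le D_h(x^*,x^1)+\sum_j\varepsilon_j/\chi_j+r\sum_j\delta_j/\chi_j .$$
Hence $r\le\varrho$, and the first assertion follows by induction. The same sum bounds $D_h(x^*,x^k)$ and $\sum_k\|x^{k+1}-x^k\|^2$. □

Now let $z\ne x^*$ be a cluster point of $\{x^k\}$. It is accessible, hence regular. Near $z$ we can therefore write
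$$K=\{x:\ s_i(x)\ge0,\ i\in J\},\qquad s_i(x)=\langle a_i,x-z\rangle,\qquad P=z+T,$$
with $J$ finite, $a_i\ne0$, and $T$ a polyhedral cone.

Let $C_0$ bound $\operatorname{dist}(0,\mathcal Q(\cdot))$ on $P\cap\operatorname{int}K\cap\mathbb B(z,1)$, and put
$$U=\mathcal F(z)+\big(\mathcal Q(z)\cap\mathbb B(0,C_0)\big).$$
This set is convex and compact. It is nonempty because the graph of $\mathcal Q$ is closed. For $I\subset J$ define
$$T_I=\{w\in T:\ \langle a_i,w\rangle\ge0\ (i\in I),\ \ \langle a_i,w\rangle=0\ (i\in J\setminus I)\},$$
$$\mu_I(x)=\min\big(\{1\}\cup\{s_i(x):i\in I\}\big).$$
We call $I$ *good* if some $u_I\in U$ satisfies $\langle u_I,w\rangle\ge0$ for all $w\in T_I$, and *bad* otherwise.

The next lemma says that, during a late visit to a neighbourhood of $z$, the smallest slack of a bad set has a negligible sum.

**Lemma 3.** *The empty set is good. There are $r>0$ and numbers $\eta_a\to0$ such that the following holds for every bad set $I$.*

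1. *Infinitely many iterates lie outside $\mathbb B(z,r)$.*
2. *If $a$ is large and $x^a,\dots,x^b\in\mathbb B(z,r)$, then $\sum_{k=a}^b\mu_I(x^k)\le\eta_a$.*

*Proof.* Both assertions persist when $r$ is decreased, so it suffices to treat one bad set $I$. The compact set $U$ can be strictly separated from the dual cone of $T_I$. After scaling, this gives $w\in T_I$ with
$$\langle u,w\rangle\le-2\overline\chi\qquad\forall u\in U .$$
Put $\pi(x)=-\langle\nabla h(x),w\rangle$.

*Step 1: $\pi$ decreases near $z$.* Consider any subsequence along which $x^k\to z$. Then also $x^{k+1}\to z$. Let $t_k=\sqrt{\varepsilon_k}+1/k$. Since $w\in T_I$, the point $x^{k+1}+t_kw$ eventually lies in $P\cap\operatorname{int}K$. Choose $\tilde q^k\in\mathcal Q(x^{k+1}+t_kw)$ with $\|\tilde q^k\|\le C_0$. The definition of the enlargement gives
$$\langle q^{k+1},w\rangle\le\langle\tilde q^k,w\rangle+\sqrt{\varepsilon_k}.$$
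All cluster points of $\mathcal F(z)+\tilde q^k$ belong to $U$. Hence $\limsup\langle\mathcal F(z)+q^{k+1},w\rangle\le-2\overline\chi$ along the subsequence.

By (5), (A.5) and the continuity of $\mathcal F$, it follows that $\liminf\,(\pi(x^k)-\pi(x^{k+1}))\ge2$. As the subsequence was arbitrary, there are $r>0$ and $k_0$ with
$$\pi(x^{k+1})\le\pi(x^k)-1\qquad\text{if } k\ge k_0 \text{ and } x^k\in\mathbb B(z,2r). \tag{8}$$

*Step 2: bounds for $\pi$.* Decrease $r$ and choose $c\in(0,1]$ small. For $x\in\operatorname{int}K\cap\mathbb B(z,2r)$, both $x+cw$ and $x-c\mu_I(x)w$ then belong to $K$. The first inclusion gives $-c\pi(x)\le h(x+cw)-h(x)$. To the second we apply (R.2) with $v=-w$. Thus, with a constant $C_1$,
$$-C_1\le\pi(x)\le\psi\big(c\mu_I(x)\big)\qquad\text{on }\operatorname{int}K\cap\mathbb B(z,2r). \tag{9}$$
The first assertion follows from (8) and the lower bound in (9).

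*Step 3: $\pi$ is large at late visits.* Fix $m\in\mathbb N$. If $k$ is large and $x^k\in\mathbb B(z,r)$, then $x^k,\dots,x^{k+m}\in\mathbb B(z,2r)$, because the steps tend to zero. By (8) and (9), $\pi(x^k)\ge m-C_1$. Therefore
$$\Pi_a:=\inf\{\pi(x^k):\ k\ge a,\ x^k\in\mathbb B(z,r)\}\to\infty\qquad(a\to\infty).$$
If $I$ were empty, (9) would give $\pi\le\psi(c)$ near the cluster point $z$, a contradiction. So the empty set is good.

*Step 4: summation.* Let $\sigma(\tau)$ be the length of the interval $\{t\in(0,1]:\psi(t)\ge\tau\}$. This function is nonincreasing, and $\int_0^\infty\sigma=\int_0^1\psi<\infty$.

If $a\ge k_0$ and $x^a,\dots,x^b\in\mathbb B(z,r)$, then (8) gives $\pi(x^k)\ge\Pi_a+b-k$ for $a\le k\le b$. By (9), $c\mu_I(x^k)\le\sigma(\Pi_a+b-k)$. Consequently
$$\sum_{k=a}^b\mu_I(x^k)\le\frac1c\int_{\Pi_a-1}^\infty\sigma(\tau)\,d\tau\to0\qquad(a\to\infty). \qquad\square$$

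Lemma 3 controls only the smallest slack of each bad set. This is enough, because the element $q$ in (7) can be chosen anew for each $k$.

**Lemma 4.** *There is a constant $C$ such that every $x\in K\cap P$ near $z$ admits some $q\in\mathcal Q(z)$ with*
$$\langle\mathcal F(z)+q,\,x-z\rangle\ge-C\sum_{I\text{ bad}}\mu_I(x).$$

*Proof.* We have $x-z\in T_J$. If $J$ is good, take $\mathcal F(z)+q=u_J$.

Otherwise arrange the indices so that $1\ge s_{i_1}(x)\ge s_{i_2}(x)\ge\cdots$. The empty set is good and $J$ is bad. So for some $j\ge0$ the set $I=\{i_1,\dots,i_j\}$ is good while $I'=I\cup\{i_{j+1}\}$ is bad.

Of the linear relations defining $T_I$, the vector $x-z$ can violate only the equations with $i\notin I$, and each of them by at most $s_{i_{j+1}}(x)=\mu_{I'}(x)$. By Hoffman's bound [11], the distance to a nonempty polyhedron is at most a constant times the largest violation. Hence
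$$\langle u_I,x-z\rangle\ge-\|u_I\|\operatorname{dist}(x-z,T_I)\ge-C\mu_{I'}(x).$$
There are only finitely many sets $I$, so $C$ can be chosen independently of $x$. □

**Theorem 1.** *Under (A.1)–(A.7), every sequence generated by Algorithm 1 converges to a solution of $VI(K,\mathcal F,\mathcal Q)$.*

*Proof.* The sequence is bounded. If $x^*$ is its only cluster point, we are done. Otherwise let $z\ne x^*$ be a cluster point, as above. Since the empty set is good, $z$ belongs to $Z$, and (7) is available at $z$.

For $x\in\operatorname{int}K$ near $z$ we have $2x-z\in K$. Hence
$$D_h(z,x)\le h(z)-2h(x)+h(2x-z)\to0\qquad(x\to z).$$

Take $r$ from Lemma 3, so small that Lemma 4 applies on $\mathbb B(z,r)$, and fix $r'\in(0,r/2)$. Let $a\to\infty$ along a subsequence with $x^a\to z$. Suppose that there is a first index $b>a$ with $\|x^b-z\|>r'$. For large $a$, all of $x^a,\dots,x^b$ lie in $\mathbb B(z,r)$.

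We sum (7) over $k=a,\dots,b-1$, each time with the $q$ that Lemma 4 provides for $x^{k+1}$. By Lemma 3,
$$\kappa r'^2\le D_h(z,x^b)\le D_h(z,x^a)+\frac1{\underline\chi}\Big(\sum_{k\ge a}(\varepsilon_k+r\delta_k)+2^{|J|}C\eta_a\Big).$$
The right-hand side tends to zero. So for large $a$ no such $b$ exists, and the iterates remain in $\mathbb B(z,r')$. As $r'$ was arbitrary, $x^k\to z$.

The first assertion of Lemma 3 now shows that there is no bad set. In particular $J$ is good. Write $u_J=\mathcal F(z)+q$. By Farkas' lemma,
$$\mathcal F(z)+q+\nu=\sum_{i\in J}\lambda_ia_i\qquad\text{with }\nu\in N_P(z),\ \lambda_i\ge0 .$$
Since $\operatorname{dom}\mathcal Q\subset P$, maximality gives $q+\nu\in\mathcal Q(z)$. Since $s_i\ge0$ on $K$, the pair $(z,q+\nu)$ solves (1). □

We turn to the verification of (6). Let $S(y)$ and $W(y)$ be the symmetric and the skew part of $\nabla\mathcal F(y)$, and put
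$$\Gamma(x,z)=\langle\mathcal F(x)-\mathcal F(z),x-z\rangle .$$
We say that (6) *holds on bounded sets* if every bounded $B\subset K$ admits a $\beta$ for which (6) is valid for all $x\in K$ and $y,z\in B$.

**Proposition 1.** *Let the operators $\mathcal L_y$ be monotone.*

(a) *Put $\mathcal G=\mathcal F-\mathcal L_y$. If $\langle\mathcal G(y)-\mathcal G(z),y-z\rangle\ge\gamma\|\mathcal G(y)-\mathcal G(z)\|^2$ with $\gamma>0$, then (6) holds for these $y,z$ and all $x$, with $\beta=1/(4\gamma)$.*

(b) *If $\mathcal F$ is monotone on $K$ with locally Lipschitz Jacobian and $\mathcal L_y=\nabla\mathcal F(y)$, then (6) holds on bounded sets.*

(c) *Let $\mathcal F$ be monotone on $K$ and real analytic near $K$. Let the $\mathcal L_y$ be matrices that are locally Lipschitz in $y$, and put $E_y=\nabla\mathcal F(y)-\mathcal L_y$. Then (6) holds on bounded sets if and only if every bounded $B\subset K$ admits a constant $\eta$ with*
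$$\|E_y^\top w\|^2\le\eta\,\langle S(y)w,w\rangle\qquad\forall y\in B,\ w\in\mathbb R^n. \tag{10}$$
*In particular, (6) holds on bounded sets for $\mathcal L_y=W(y)$.*

*Proof.* (a) This is a familiar estimate, cf. [23]. By monotonicity of $\mathcal L_y$, the left-hand side of (6) is at least
$$\langle\mathcal G(y)-\mathcal G(z),x-z\rangle\ge\gamma\|\mathcal G(y)-\mathcal G(z)\|^2-\|\mathcal G(y)-\mathcal G(z)\|\,\|x-y\|\ge-\frac{\|x-y\|^2}{4\gamma}.$$

(b), (c) Let $y,z\in B$ and $d=x-y$. The left-hand side of (6) is a quadratic polynomial in $d$ with bounded coefficients, so only $\|d\|\le1$ needs attention. Then $x,y,z$ lie in a fixed compact convex set $B'\subset K$. By Taylor's formula and the Lipschitz continuity of $E$, the left-hand side is at least
$$\Gamma(x,z)-\|d\|\,\|E_x^\top(x-z)\|-C\|d\|^2 . \tag{11}$$
This proves (b), where $E=0$. For (c) we claim that
$$\langle S(x)(x-z),x-z\rangle\le C'\,\Gamma(x,z)\qquad(x,z\in B'). \tag{12}$$
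Given (12), and (10) on $B'$, the expression (11) is at least $-(C+\eta C'/4)\|d\|^2$.

We prove (12) by a Noetherian argument of the kind used for Bernstein inequalities in analytic families [9]. The function
$$f(t,x,z)=\langle S(z+t(x-z))(x-z),x-z\rangle$$
is nonnegative on $[0,1]\times B'\times B'$ and analytic near this set. Its integral over $t\in[0,1]$ is $\Gamma(x,z)$.

The ring of germs of analytic functions at a point is Noetherian. So, near each point, some derivative $\partial_t^Nf$ is a combination of $f,\dots,\partial_t^{N-1}f$ with analytic coefficients. By differentiation the same holds for every larger $N$. Compactness yields $N$ and $A$ with
$$|\partial_t^Nf|\le A\sum_{j<N}|\partial_t^jf|\qquad\text{on }[0,1]\times B'\times B'.$$
Normalize those functions $f(\cdot,x,z)$ that do not vanish identically to have norm one in $C^{N-1}[0,1]$. By the Arzelà–Ascoli theorem they form a relatively compact subset of the unit sphere of this space. Their $L^1$-norms are therefore bounded away from zero, and (12) follows.

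Conversely, let (6) hold with some $\beta>0$ on a neighbourhood of $B$ in $K$. For an interior point $y$ of that neighbourhood, insert $x=y+td$ and $z=x-tw$, divide by $t^2$, and let $t\to0$. This gives
$$\langle S(y)w,w\rangle-\langle E_yd,w\rangle\ge-\beta\|d\|^2 .$$
The choice $d=E_y^\top w/(2\beta)$ yields (10) with $\eta=4\beta$, and continuity extends it to boundary points. Finally, for $\mathcal L_y=W(y)$ we have $E_y=S(y)$, and $\|Sw\|^2\le\|S\|\langle Sw,w\rangle$. □

**Corollary 1.** *Assume (A.1)–(A.4), and fix $x^1$ and summable sequences $\{\delta_k\},\{\varepsilon_k\}$. The iterates converge to a solution for all parameters with $\underline\chi\le\chi_k\le\overline\chi<\infty$ in each of the following cases.*

1. *(Bregman proximal point method.) $\mathcal F=0$, $\mathcal L_y=0$ and $\underline\chi>0$.*
2. *(A.5) holds, all $\mathcal F-\mathcal L_y$ are co-coercive with modulus $\gamma$, and $\underline\chi>(4\gamma\kappa)^{-1}$.*
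3. *$\mathcal F$ and $\mathcal L_y$ are as in Proposition 1(b), or as in Proposition 1(c) with (10), and $\underline\chi$ is sufficiently large.*

*Proof.* In the first two cases (A.7) holds with $\beta=0$ and $\beta=1/(4\gamma)$, respectively. In the third case (A.5) is clear. For $\underline\chi\ge1$ the radius $\varrho$ is bounded independently of the $\chi_k$. Take $\beta$ for the corresponding ball and require $\underline\chi>\max\{1,\beta/\kappa\}$. □

**Remark 2.** The third case lies outside the Dunn-type condition of [13, 14]. For $K=[-1,1]$, $\mathcal Q=0$, $\mathcal F(x)=x+x^3$ and Newton's auxiliary operator, that condition would require $-2y^4\ge0$.

Theorem 1 also admits nonmonotone operators. In Example 1 of [14] one has $Z=\{-2\}$, $\mathcal F(-2)=0$ and $0\le\mathcal F(y)\le y+2$, so Proposition 1(a) applies with $\gamma=1$. ◇

For the quadratic kernel, the skew part of the Jacobian is a sufficient auxiliary operator without analyticity. Constraints may then be included in $\mathcal Q$, and (A.2) is not needed.

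**Theorem 2.** *Let $K=\mathbb R^n$ and $h=\frac12\|\cdot\|^2$. Let $\mathcal Q$ be maximal monotone, let $\mathcal F$ be monotone with $L$-Lipschitz Jacobian, and let $x^*$ be a solution with $\|x^1-x^*\|\le R$, where $L,R>0$. Take $\mathcal L_y=W(y)+H_y$ with arbitrary symmetric matrices $0\preceq H_y\preceq2S(y)$. If $\delta_k=\varepsilon_k=0$ and*
$$\chi_k\equiv\chi\ge3\|S(x^1)\|+150LR,$$
*then the iterates defined by (5) converge to a solution. Moreover,*
$$\min_{3\le j\le k+2}\|\mathcal F(x^j)+q^j\|\le57\chi R/\sqrt k .$$

*Proof.* Put $\sigma=\|S(x^1)\|+11LR$, which bounds $\|S\|$ on $\mathbb B(x^*,10R)$. Then
$$3\sigma+\tfrac92LR\le\chi,\qquad 2\sigma+108LR\le\tfrac78\chi. \tag{13}$$

Consider a step with $x^k\in\mathbb B(x^*,10R)$. Write $d=x^{k+1}-x^k$, $S=S(x^k)$ and $E=S-H_{x^k}$. We may assume $d\ne0$, since otherwise $x^k$ is a solution and the sequence becomes constant with zero residual. Put $b=\langle Sd,d\rangle/\|d\|$. From $-S\preceq E\preceq S$ we obtain
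$$\langle Ed,w\rangle^2\le\langle Sd,d\rangle\langle Sw,w\rangle,\qquad\|Ed\|^2\le\sigma b\|d\| .$$
The residuals $v^j=\mathcal F(x^j)+q^j$ satisfy
$$v^{k+1}=-\chi d+Ed+\rho,\qquad\|\rho\|\le\tfrac L2\|d\|^2. \tag{14}$$

*The residual.* Let $k\ge2$. The inequality $\langle q^{k+1}-q^k,d\rangle\ge0$ gives
$$\|v^k\|\ge\chi\|d\|+b-\frac{\langle Ed,d\rangle}{\|d\|}\ge\chi\|d\| .$$
Concavity of the square root gives
$$\|\chi d-Ed\|\le\chi\|d\|-\frac{\langle Ed,d\rangle}{\|d\|}+\frac{\sigma b}{2\chi}.$$
Together with (14) this yields
$$\|v^{k+1}\|\le\|v^k\|-\tfrac12b+\tfrac L2\|d\|^2. \tag{15}$$

*The distance.* Let $z$ be a solution and $\ell=\|x^{k+1}-z\|$. By (14) and the monotonicity of $\mathcal Q$,
$$\chi\langle d,x^{k+1}-z\rangle\le\langle Ed,x^{k+1}-z\rangle-\Gamma(x^{k+1},z)+\tfrac L2\ell\|d\|^2 .$$
If $\ell<\|d\|$, the first term on the right is at most $\sigma\|d\|^2$. Otherwise put $e=(x^{k+1}-z)/\ell$ and $p=\langle Se,e\rangle$. Then
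$$\Gamma(x^{k+1},z)\ge\ell\int_0^{\|d\|}\langle S(x^{k+1}-te)e,e\rangle\,dt\ge\ell p\|d\|-\tfrac32L\ell\|d\|^2,$$
$$\langle Ed,x^{k+1}-z\rangle\le\ell\sqrt{bp\|d\|}\le\tfrac14\ell b+\ell p\|d\| .$$
In both cases
$$\chi\big(\ell^2-\|x^k-z\|^2+\|d\|^2\big)\le\tfrac12\ell b+(4L\ell+2\sigma)\|d\|^2. \tag{16}$$

Define $\Psi_k(z)=\chi\|x^k-z\|^2+24R\|v^k\|$. By (13), (15) and (16),
$$\Psi_{k+1}(z)\le\Psi_k(z)-\tfrac\chi8\|d\|^2\qquad\text{if }k\ge2\text{ and }\ell\le24R. \tag{17}$$

*The first step.* Monotonicity of $\mathcal Q+\mathcal L_1$ gives
$$\chi\|x^2-x^*\|\le\chi R+\|\mathcal F(x^1)-\mathcal F(x^*)-\mathcal L_1(x^1-x^*)\|\le\chi R+\sigma R+\tfrac L2R^2 .$$
So $\|x^2-x^*\|\le2R$ and $\|x^2-x^1\|\le 3R$. By (13) and (14), $\|v^2\|\le4\chi R$. Thus $\Psi_2(x^*)\le100\chi R^2$.

*Conclusion.* If $\Psi_k(x^*)\le100\chi R^2$, then $\|x^k-x^*\|\le10R$ and $\|d\|\le\|v^k\|/\chi\le5R$. Hence (17) applies with $z=x^*$, and the bound propagates.

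It follows that $\sum_{k\ge2}\|x^{k+1}-x^k\|^2\le800R^2$. By (14), $\|v^{k+1}\|\le2\chi\|x^{k+1}-x^k\|$. This proves the rate and shows that $v^k\to0$.

Every cluster point $z$ is therefore a solution, and it satisfies $\|x^k-z\|\le20R$ for all $k$. By (17), $\Psi_k(z)$ is nonincreasing. It tends to zero along a subsequence, so $x^k\to z$. □

**Remark 3.** For a convex-concave saddle function, $\mathcal Q=0$ and $H_y=0$, this is the *competitive gradient descent* of Schäfer and Anandkumar [21], whose analysis is local and is also based on the residual. Theorem 2 gives global convergence of the iterates. Its step size does not depend on $\|W\|$, which measures the interaction of the two players. ◇

## 4 Two examples of divergence

Both examples use exact steps, $\mathcal L_y=0$, $P=\mathbb R^n$ and a constant parameter $\chi=1/\lambda$. The kernel is (4) with $\kappa=\frac12$ and $\phi(t)=-2\sqrt{-t}$.

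In [13, 14] the Dunn property is imposed only with a solution as reference point. The first example shows that this does not suffice for a general monotone $\mathcal Q$. In particular, $Z$ cannot be replaced by the solution set in (A.7).

**Example 1.** Let $x=(\zeta,y)\in K=\mathbb C\times\mathbb R^3_+\subset\mathbb R^5$, and let $a_1,a_2,a_3$ be the cube roots of unity. Put
$$\mathcal Q(x)=\Big(\sum_jy_ja_j,\ \big(\tfrac14-\langle a_j,\zeta\rangle\big)_{j=1}^3\Big),$$
$$\mathcal F(x)=\big((\mathrm i\omega+\omega^2)\zeta,\ 0\big),\qquad\omega=\Big(\frac{|\zeta|^2-1}{|\zeta|^2+1}\Big)^2 .$$
*The origin is the only solution, and the weakened Dunn property holds there. Nevertheless, for every $\chi>1$ there is a starting point from which all iterates satisfy $\|x^k\|>1$.*

*Proof.* The operator $\mathcal Q$ is affine with skew linear part. At a solution we have $\langle a_j,\zeta\rangle\le\frac14$ for all $j$, which forces $|\zeta|\le\frac12$. We also have
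$$0=\langle\mathcal F(x)+\mathcal Q(x),x\rangle=\omega^2|\zeta|^2+\tfrac14\sum_jy_j .$$
So $x^*=0$ is the only solution.

Since $\omega\le1$, we have $\langle\mathcal F(x),x\rangle\ge\frac12\|\mathcal F(x)\|^2$. Thus (6) holds at $z=0$ with $\beta=\frac12$. The standing assumptions (A.1)–(A.10) of [14] and its condition (3) hold as well, with $\gamma=\frac12$.

Put $\nu_j=y_j^{-1/2}-y_j$ and $t=|\zeta|^2-1$. The iteration reads
$$\begin{aligned}\zeta^{k+1}&=(1-\mathrm i\lambda\omega_k-\lambda\omega_k^2)\zeta^k-\lambda\sum_jy_j^{k+1}a_j,\\ \nu_j^{k+1}&=\nu_j^k+\lambda\big(\tfrac14-\langle a_j,\zeta^{k+1}\rangle\big).\end{aligned} \tag{18}$$
Let $c=3\lambda(2-\lambda)/16$. We number the iterates from a large index $N$ on, and start with $t_N^{-3}=cN$ and $\nu^N_j=\lambda N/4$. Below, the constants in $O(\cdot)$ depend only on $\lambda$, and $o(1)$ refers to $N\to\infty$, uniformly in $k\ge N$.

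We have $D_h(0,x)=\frac12\|x\|^2+\sum_j\sqrt{y_j}$, which equals $\frac12+o(1)$ at $x^N$. So Lemma 2 gives $\|x^k\|\le2$ for all $k$. We show by induction that $t_k$ is positive and decreasing, and that
$$ck/2\le t_k^{-3}\le2ck,\qquad\nu_j^k\ge\lambda k/8. \tag{19}$$

Assume this up to the index $k$. Then $\nu_j^{k+1}\ge\lambda k/8-2\lambda$, and so $y_j^{k+1}\le(\nu_j^{k+1})^{-2}=O(k^{-2})=o(1)\,t_k^4$. Since $\omega_k^2=t_k^4/(2+t_k)^4$, the first equation in (18) gives
$$t_{k+1}=t_k-\big(c/3+o(1)\big)t_k^4,\qquad\text{hence}\qquad t_{k+1}^{-3}=t_k^{-3}+c+o(1).$$
This proves the assertions about $t_{k+1}$. The same equation can be written as
$$\mathrm i\lambda\zeta^l=\frac{\zeta^l-\zeta^{l+1}}{\omega_l}-\lambda\omega_l\zeta^l-\frac\lambda{\omega_l}\sum_jy_j^{l+1}a_j .$$
For $N\le l\le k$, the numbers $1/\omega_l$ increase and are of exact order $l^{2/3}$. Summation by parts therefore gives $\sum_{l=N}^k\zeta^l=O(k^{2/3})$. By the second equation in (18),
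$$\nu_j^{k+1}=\lambda(k+1)/4+O(k^{2/3}),$$
which completes the induction for large $N$. In particular $|\zeta^k|>1$ for all $k$. □

The second example shows that the hypothesis on line segments in Lemma 1 is not an artefact of the proof, even for the kernel (4) and a linear operator. Oscillating perturbations were used for related purposes in [2, 10].

**Example 2.** *There is a convex $C^1$ function $g$ on $\mathbb R^3$ with the following property. For $K=\{g\le0\}$, $\mathcal F=0$ and $\mathcal Q(u,y,w)=(0,-w,y)$, all assumptions except (A.4) hold, and for every $\chi>0$ some sequence of iterates does not converge.*

*Proof.* With $\tau=\ln|y|$ let
$$G(u,y)=y^2\big(1+u^2+\tfrac14u\sin\tau\big),\qquad G(u,0)=0 .$$
This function has a locally Lipschitz gradient. For $|u|\le\frac14$ and $y\ne0$ one computes $G_{uu}=2y^2$, $|G_{uy}|\le1.6|y|$ and $G_{yy}\ge1.8$. So $G$ is convex on this strip.

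Multiply $G$ by a smooth cutoff which equals one on $\mathbb B(0,\frac15)$ and vanishes outside $\mathbb B(0,\frac14)$. Then add $\Lambda\max\{0,u^2+y^2-\frac1{64}\}^2$ with $\Lambda$ large. The result $\tilde G$ is convex and $C^1$ on $\mathbb R^2$, and it equals $G$ on $\mathbb B(0,\frac18)$. Put $g=\tilde G-w$. The origin is a solution, and (6) holds with $\beta=0$.

Write $\nu=(-g)^{-1/2}$ and $a=\nu y^2$. For $x\in\operatorname{int}K\cap\mathbb B(0,\frac18)$ with $y\neq 0$,
$$\nabla h(x)=(u+\nu G_u,\ y+\nu G_y,\ w-\nu),$$
$$D_h(0,x)=\tfrac12\|x\|^2+\nu^{-1}+a\big(1+3u^2+\tfrac14u(2\sin\tau+\cos\tau)\big). \tag{20}$$
Start with $u_1=0$, $y_1=e^{-2\pi N}$ and $a_1=1/400$, which determines $w_1$. As $N\to\infty$ we have $D_h(0,x^1)\to a_1$ and $w_1/y_1\to0$. For large $N$, Lemma 2 gives $\|x^k\|\le\frac1{10}$ for all $k$, and hence $w_k>y_k^2/2$.

Since $\mathcal Q$ is skew,
$$\begin{aligned}0&\le D_h(0,x^k)-D_h(0,x^{k+1})=D_h(x^{k+1},x^k)\\&\le\langle\nabla h(x^{k+1})-\nabla h(x^k),x^{k+1}-x^k\rangle=\lambda(y_{k+1}w_k-y_kw_{k+1}).\end{aligned}$$
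So all $y_k$ are positive, and $m_k=w_k/y_k$ is nonincreasing. The last expression is at most $\lambda(m_k-m_{k+1})$, so the total decrease of $D_h(0,x^k)$ is at most $\lambda m_1$. Moreover $y_k\le2m_1$ and $\nu_k^{-2}\le w_k\le2m_1^2$.

The first component of $\nabla h(x^k)$ is constant, hence zero. This means
$$u_k=-\frac{a_k\sin\tau_k}{4(1+2a_k)}. \tag{21}$$
In particular $|u_k|\le\min\{a_k/4,1/10\}$. By (20), $D_h(0,x^k)$ therefore lies between $0.9a_k$ and $1.2a_k+O(m_1)$. For large $N$ we conclude that $a_1/2\le a_k\le2a_1$ for all $k$.

By the third component of the iteration, $\nu_k-w_k$ increases by $\lambda y_{k+1}=\lambda\sqrt{a_{k+1}/\nu_{k+1}}$ in each step. Hence $\nu_k\to\infty$ and $\nu_{k+1}/\nu_k\to1$. It follows that
$$\tau_k=\tfrac12\ln(a_k/\nu_k)\to-\infty,\qquad\limsup|\tau_{k+1}-\tau_k|\le\ln2 .$$
So both $\sin\tau_k\ge\frac12$ and $\sin\tau_k\le-\frac12$ occur infinitely often. By (21), $\{u_k\}$ does not converge. □

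## 5 Concluding Remarks

The question pursued in [14] has an answer in two parts. Under the weakened Dunn property alone, paramonotonicity cannot be dropped, even for an affine $\mathcal Q$, a polyhedral $K$ and a unique solution (Example 1). It can be dropped once the inequality (6) is also available at the accessible points that solve the problem on their own face. Under (A.1)–(A.7), the unmodified method then admits

- multi-valued operators that are neither paramonotone nor subdifferentials,
- degenerate and non-unique solutions on the boundary,
- nonlinear constraints and non-separable kernels,
- summable errors and enlargements, with no restriction on the variation of $\chi_k$ between its bounds,
- Newton-type auxiliary operators for which the Dunn property fails.

Theorem 1 does not formally contain the cases treated in [14]. These do not assume (A.2), and their Dunn-type condition includes the additional term $\langle\mathcal F(x^*)+q^*,y-x^*\rangle$.

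We have not decided whether the boundedness condition (A.2) or the slope condition (R.2) can be omitted. Nor have we decided whether the skew part of the Jacobian suffices for interior kernels when $\mathcal F$ is smooth but not analytic. Theorem 1 provides no rate of convergence.
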